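# UNIFORM RATES OF CONVERGENCE FOR MINIMIZING A CLASS OF NONDIFFERENTIABLE FUNCTIONS OF ONE VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We give a bracketing procedure for a univariate function built from smooth components by a known continuous piecewise linear operation. The component values are available and the arithmetic is exact. For analytic components, the procedure either evaluates its limit point exactly or converges to a strict local minimum, with order at least $1+\sqrt2$ when first derivatives are used and $(1+\sqrt5)/2$ when they are not. At a derivative discontinuity these orders rise to 3 and 2. No nondegeneracy assumption is needed.

Given bounds on the derivatives of the components and a polynomial lower bound on the oscillation of the function, the first two orders hold uniformly: a bracket of length $\epsilon$ is found in $\log_\lambda\log(1/\epsilon)+O(1)$ evaluations, where $\lambda$ is the order. For maxima and for sums of positive parts, no deterministic method can guarantee a higher order in any of the four cases. We also obtain rates under finite smoothness.

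## 1. Introduction.

A descent method applied to a minimax problem or an exact penalty function leads, along each search direction, to a function such as

$$F_S(\alpha)=\sum_{i=1}^m\max(0,f_i(\alpha))\qquad\text{or}\qquad F_M(\alpha)=\max_{1\le i\le m}f_i(\alpha).$$

Murray and Overton [1] used the individual values $f_i(\alpha)$ to construct safeguarded searches for these functions. Their Theorem 4 gives convergence to a local minimum or generalized stationary inflection point $\alpha^*$. For sufficiently smooth components, and provided $\alpha^*$ is never evaluated, it also gives rates in two cases.

(a) $F''(\alpha^*)>0$, and no component vanishes (for $F_S$) or ties for the maximum (for $F_M$) at $\alpha^*$. The orders are 2 with derivatives and 1.324… without.

(b) Both one-sided derivatives of $F$ are nonzero, and $\alpha^*$ is a simple zero of the only vanishing component, or a simple crossing of the only tied pair. The best orders obtained are 2.732… and 1.839….

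These cases exclude coincident discontinuities, tangential contacts, zero one-sided derivatives and zero curvature. Moreover, an asymptotic rate does not say how long the search takes when one of these situations nearly occurs.

We improve this theorem in two respects. Theorem 1 replaces (a) and (b) by growth of finite order. For analytic components this growth is automatic, and all four orders are raised. Theorem 2, our main result, bounds the total number of evaluations uniformly over classes that contain degenerate and nearly degenerate problems. Theorem 3 shows that for $F_S$ and $F_M$ with analytic components this bound is optimal up to an additive constant. Related work is discussed in Section 3.4.

## 2. Notation.

We consider

$$F(\alpha)=\Phi(f_1(\alpha),\dots,f_m(\alpha)),\qquad 0\le\alpha\le1,$$

where the $f_i$ are continuously differentiable. The known function $\Phi$ is continuous and agrees at each point with one of a finite list of affine functions, so it is Lipschitz. This covers $F_S$, $F_M$ and the $\ell_1$, $\ell_\infty$ and penalty functions of [1, Section 5]. Substituting the $f_i$ in one of the affine functions gives a *piece* of $F$.

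Each one-sided derivative $F'_\pm(\alpha)$ exists and is the derivative of a piece agreeing with $F$ at $\alpha$. Indeed, the difference quotient is continuous in the increment, and its distance from the finite set of such derivatives tends to zero. A point with $F'_-\ne F'_+$ is called a *discontinuity*, as in [1].

One *evaluation* at $u$ supplies all the $f_i(u)$, in which case we put $s=1$, or all the $f_i(u)$ and $f_i'(u)$, in which case we put $s=2$. We write $T_jg=g^{(j)}/j!$ and denote divided differences by $g[v_0,\dots,v_j]$.

Let $3\le r\le\infty$, let $q$ be an integer with $1\le q<r$, and let $M\ge1$. For a fixed $\Phi$, the class $\mathcal C(r,q,M)$ consists of the problems satisfying

$$|T_jf_i|\le M^{j+1}\quad\text{for all } i \text{ and all integers } 0\le j\le r,\tag{2.1}$$

$$\max_IF-\min_IF\ge |I|^q/M\quad\text{for all closed subintervals } I.\tag{2.2}$$

For finite $r$, condition (2.1) means that $f_i^{(r-1)}$ is Lipschitz and that the last bound holds almost everywhere. For $r=\infty$, it holds near a point for some $M$ exactly when the components are analytic there.

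Condition (2.2) does not keep a problem away from degeneracy. For example, all the functions

$$(\alpha-z)^4+\theta_1(\alpha-z)^2+\theta_2|\alpha-z'|,\qquad \theta_1,\theta_2\ge0,$$

satisfy it with $q=4$ and $M=16$, since their second differences with step $h$ are at least $2h^4$.

For $\kappa\in\{0,1\}$ and $2\le n\le\infty$, let $\lambda_\kappa(n)$ be the root $\lambda>1$ of

$$\sum_{i=1}^n\lambda^{-\lceil(i+\kappa)/s\rceil}=1.\tag{2.3}$$

These numbers increase with $n$ and satisfy $5/4<\lambda_1(n)\le\lambda_0(n)\le3$. Also

$$\lambda_0(\infty)=s+1,\qquad \lambda_1(\infty)=\tfrac12\big(s+\sqrt{s^2+4}\big).$$

We set

$$\lambda^*=\lambda_0(r)\ \text{ if } q=1,\qquad \lambda^*=\lambda_1(r-q+1)\ \text{ if } q\ge2.$$

Orders of convergence are R-orders per evaluation. An error bound $O(\exp(-c\lambda^n))$ after $n$ evaluations, with $c>0$, gives order at least $\lambda$.

## 3. The Univariate Minimization Method.

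The procedure is given $r$, but neither $q$ nor $M$. It alternates between contraction steps, which are safe but expensive, and *runs*, in which each step costs one evaluation.

### 3.1 The Bracket and the Contraction Step.

We maintain evaluated points $a<x<b$ with $F(x)\le\min(F(a),F(b))$, and call $[a,b]$ the *bracket*. We assume that such points are given initially, with $a=0$ and $b=1$.

An evaluation at $u\in(a,b)$, $u\ne x$, changes the bracket as follows. If $F(u)<F(x)$, the old $x$ becomes the endpoint on its side of $u$, and $u$ becomes $x$. Otherwise $u$ becomes the endpoint on its side of $x$. Other evaluations change nothing. The brackets are therefore nested, and *$x$ is always the only evaluated point in $(a,b)$*.

A *contraction step of degree $d$* starts with $w=b-a$ and $\ell=\frac12w^{1+1/(2d)}$. It has three parts.

(i) Evaluate at the $d+1$ points dividing $[a,b]$ into $d+2$ equal parts. Let $p_i$ be the polynomial of degree at most $d$ interpolating $f_i$ there, and put $G=\Phi(p_1,\dots,p_m)$.

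(ii) Evaluate at a minimizer of $G$ on the current bracket.

(iii) With the resulting $x$, form $[x-\ell,x]$ and $[x,x+\ell]$. On each of these intervals that is contained in the bracket, evaluate at a maximizer of $G$.

The step costs at most $d+4$ evaluations. Part (i) alone reduces the length to at most $2w/(d+2)$, which is at most $w/2$ for $d\ge2$.

### 3.2 The Choice of a Target.

A *test pair* is either $(g,0)$, with $g$ a difference of two pieces, or $(g,1)$, with $g$ a piece. The first kind is used to look for a zero of $g$ and the second for a stationary point.

The *selection rule* takes distinct evaluated points $v_0,\dots,v_d$ and a threshold $\tau$. For each test pair $(g,\kappa)$, it finds the least $\nu\in\{\kappa,\dots,d\}$ such that

$$|g[v_0,\dots,v_\nu]|>\tau.$$

If this $\nu$ exists and exceeds $\kappa$, then $(g,\kappa,\nu)$ is a *target*, and its *order* is $\lambda_\kappa(r-\nu+1)$. The rule returns a target of greatest order, if there is one. Ties are broken by a fixed ordering of the test pairs.

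### 3.3 Runs and Cycles.

Cycle $t=1,2,\dots$ uses the degree

$$d=d_t=r-1\quad(r<\infty),\qquad d=d_t=1+\lceil\sqrt t\,\rceil\quad(r=\infty).$$

It performs $2d$ contraction steps, and more if necessary, until $b-a\le2^{-25}$. Call the resulting length $w_t$ and put $\delta=w_t^{1/5}\le1/32$. The cycle then performs one run. If the run ends, the next cycle begins.

The run first evaluates at $d+1$ distinct points of this bracket and applies the selection rule with $\tau=\delta^{5/2}$. If there is no target, the run ends, and we regard it as ending at step 0. Otherwise let the target be $(g,\kappa,\nu)$, of order $\lambda$, and define

$$\varepsilon_k=\delta^{3+\lambda^k}\qquad(k\in\mathbb Z).\tag{3.1}$$

Set $y_{-d-1}=\dots=y_0$ equal to the current $x$.

Step $k$, for $k\ge-d-1$, evaluates at $u_k=y_k+(-1)^k\varepsilon_k$. If that point is outside $[0,1]$, the opposite sign is used. For $k\ge0$ we then make the following tests in turn, and end the run at the first failure.

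(i) The bracket must be contained in $[y_k-2\varepsilon_{k-3},\,y_k+2\varepsilon_{k-3}]$.

(ii) The selection rule, applied to $u_{k-d},\dots,u_k$ with $\tau=\varepsilon_{k-d-3}^{1/2}$, must return the same target.

(iii) The operator (3.2) below must be defined for every $y$ in
$$W_k=\{y\in[0,1]:|y-y_k|\le2\delta\varepsilon_k\}.$$

To define the operator, list $u_k,u_{k-1},\dots,u_{-d-1}$, repeating each point $s$ times. Let $\xi_1,\dots,\xi_N$ be the whole list if $r=\infty$, and its first $N=r-\nu+1+\kappa$ entries otherwise. Put $\omega(\alpha)=\prod_i(\alpha-\xi_i)$ and

$$D_y\varphi=\omega(y)\Big[T_{\nu-1}(\varphi/\omega)(y)-\beta\,T_{\nu-2}(\varphi/\omega)(y)\Big].\tag{3.2}$$

If $\kappa=0$, we set $\beta=0$ and omit the second term. If $\kappa=1$, we set

$$\beta=T_{\nu-1}(1/\omega)(y)\big/T_{\nu-2}(1/\omega)(y),$$

so that $D_y$ annihilates constants.

If the tests are passed, let $p$ be the Hermite interpolant of $g$ at $\xi_1,\dots,\xi_N$. The next center $y_{k+1}$ is any minimizer of $|D_yp|$ over $y\in W_k$.

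Two estimates hold in every run. Since $1-1/\lambda>1/5$,

$$\varepsilon_k/\varepsilon_{k-1}\le\delta^{\lambda^k/5}\le\tfrac12\qquad(k\ge0).\tag{3.3}$$

Hence $|y-y_j|\le4\delta\varepsilon_j$ for $y\in W_k$ and $j\le k$, and so

$$\tfrac78\varepsilon_j\le|y-u_j|\le\tfrac98\varepsilon_j.\tag{3.4}$$

In particular, $\omega$ has no zero in $W_k$, and $u_{k+1}$ differs from the earlier $u_j$. The points with $j\le0$ are distinct because their distances from $y_0$ differ.

### 3.4 Comments on the Method.

The idea of choosing between a zero of one smooth function and a stationary point of another comes from [1]. For $\nu=\kappa+1$ we have $D_yp=p^{(\kappa)}(y)$, and the prediction is ordinary interpolation with memory. The numbers in (2.3) are familiar from that setting. See Traub [2] for simple zeros, Tamir [3] for nondegenerate smooth minima, and Cassel [4] for both, including the limiting values $\lambda_\kappa(\infty)$. What is new here is that these rates are obtained for degenerate nondifferentiable problems, and uniformly.

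Lemaréchal and Mifflin [5], Mifflin and Strodiot [6], and Grant-Peters and Hauser [7] treat nondifferentiable univariate functions without access to the components. They work with less information than we assume.

Treating a cluster as a multiple zero until its own scale is reached is an established idea in root finding. It underlies Renegar's $\log\log(1/\epsilon)$ bound for polynomials of fixed degree [8], and the work of Giusti, Lecerf, Salvy and Yakoubsohn on analytic functions [9]. We borrow this idea, but must identify the cluster and certify the bracket at only a bounded additional cost. Uniform counts of the form $\log_\lambda\log(1/\epsilon)+O(1)$ have recently been proved for roots of smooth monotone concave functions [10].

The displacements $\pm\varepsilon_k$ serve two purposes. They separate the interpolation points, and they close the bracket from both sides without extra evaluations.

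### 3.5 Convergence Results.

**Theorem 1.** *For continuously differentiable components, the brackets and the evaluation points converge to a point $\alpha^*$ with $F'_-(\alpha^*)\le0\le F'_+(\alpha^*)$.*

*Suppose that (2.1) holds near $\alpha^*$ for some $M$, and that*

$$F(\alpha)-F(\alpha^*)\ge\mu|\alpha-\alpha^*|^q\quad\text{near }\alpha^*\tag{3.5}$$

*for some $\mu>0$ and some positive integer $q<r$. Then the bracket lengths and the evaluation points converge with order at least $\lambda^*$. If $\alpha^*$ is also a discontinuity, the order is at least $\lambda_0(r)$.*

*For $r=\infty$, these hypotheses hold whenever the components are analytic near $\alpha^*$ and $\alpha^*$ is never evaluated.*

Cases (a) and (b) imply (3.5) with $q=2$ and $q=1$ respectively. The rates compare as follows, where $r=4$ means Lipschitz third derivatives.

| Situation | With derivatives | Without derivatives |
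|---|---|---|
| [1], case (a) | 2 | 1.324… |
| $r=4$, any minimum with $q=2$ | 2 | 1.465… |
| $r=\infty$, any $q$ | 2.414… | 1.618… |
| [1], case (b) | 2.732… | 1.839… |
| $r=4$, any discontinuity with $q\le3$ | 2.732… | 1.927… |
| $r=\infty$, any discontinuity, any $q$ | 3 | 2 |

**Theorem 2.** *There is a constant $n_0$, depending only on $\Phi,r,q$ and $M$, with the following property. For every problem in $\mathcal C(r,q,M)$, the limit $\alpha^*$ is a strict local minimum, and after $n\ge n_0$ evaluations*

$$b-a\le\exp\big(-(\lambda^*)^{\,n-n_0}\big).$$

The proofs use seven lemmas. Their main point is that a late run can end only when one of a short list of Taylor coefficients has a size related to the scales traversed by that run. Each coefficient can account for only a few runs.

**Lemma 1.** *The first assertion of Theorem 1 holds. At all times $a<\alpha^*<b$ and $F(a),F(b)\ge F(\alpha^*)$. If equality ever holds in one of the last two inequalities, then $\alpha^*$ has been evaluated. Whenever the selection rule is applied, its points are within $3\tau^2$ of $\alpha^*$.*

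**Proof.** If there are infinitely many cycles, the contraction steps force $b-a\to0$, and each $u_k$ is within $2\delta^3$ of the bracket with which its run began. If some run is infinite, test (i) gives convergence of both the brackets and the points.

The value $F(x)$ never increases and tends to $F(\alpha^*)$, so $F(a),F(b)\ge F(\alpha^*)$. Equality forces $F(x)=F(\alpha^*)$. Then $x$ never changes again, and so $x=\alpha^*$. In particular, $\alpha^*$ is never an endpoint. Difference quotients at the endpoints now give the signs of $F'_\pm(\alpha^*)$.

At the first selection in a run, the points lie in a bracket of length $\tau^2$. At later selections we have $|u_j-\alpha^*|\le3\varepsilon_{j-3}$. This follows from test (i) for $j\ge0$, and from $|y_j-\alpha^*|\le\delta^5$ for $j<0$. It gives the last assertion. ∎

From now on write $c_j(g)=T_jg(\alpha^*)$.

**Lemma 2.** *Suppose that (2.1) holds near $\alpha^*$ and that $q<r$. Then (3.5) holds for some $\mu>0$ if and only if (2.2) holds, for some $M$, on a neighborhood of $\alpha^*$.*

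**Proof.** Assume either condition. Near $\alpha^*$, only pieces with $\psi(\alpha^*)=F(\alpha^*)$ can agree with $F$. Call such a piece rising or falling according to the sign of the first nonzero number among $c_1(\psi),\dots,c_q(\psi)$, and flat if all are zero. As $h\downarrow0$, the quotient

$$(\psi(\alpha^*+h)-F(\alpha^*))/h^{q+1/2}$$

tends to $+\infty$, $-\infty$ or $0$ in the three cases. The corresponding quotient for $F$ is continuous in $h>0$. Hence just to the right of $\alpha^*$, the function $F$ agrees with pieces of one kind only.

Lemma 1 excludes falling pieces, and either of our conditions excludes flat ones. Rising pieces satisfy $\psi'(\alpha^*+h)\ge\mu'h^{q-1}$ for small $h$ and some $\mu'>0$. The Lipschitz function $F$ therefore satisfies this inequality almost everywhere for small $h$. The left side is symmetric. Integration gives both conditions, since at least half of any interval lies on one side of $\alpha^*$. ∎

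In Lemmas 3–7 the problem belongs to $\mathcal C(r,q,M)$. The letter $K$ denotes a number $C^d$, where $C\ge1$ depends only on $\Phi,r,q,M$ and may change between occurrences. A hypothesis such as $\delta\le1/K$ refers to a sufficiently large $C$.

By (2.1) and the Hermite–Genocchi formula, divided differences of order $j\le r$ of components, pieces and differences of pieces are bounded by $B^{j+1}$. Here $B\ge1$ depends only on $\Phi$ and $M$.

By the *coefficients* of a cycle we mean the numbers $|c_j(g)|$ with $0\le j\le d$ and $g$ taken from a test pair. There are at most $P(d+1)$ of them, where $P$ is the number of test pairs.

**Lemma 3.** *If $d\ge q$ and $w=b-a\le1/K$, then $2d$ contraction steps leave a bracket of length at most $w^2$.*

**Proof.** In one step, $|G-F|\le\eta:=Kw^{d+1}$ on the old bracket. Let $F_0$ be the minimum of $F$ on the bracket left by part (i). After part (ii) we have $F(x)\le F_0+2\eta$. By (2.2), each point $v$ chosen in part (iii) satisfies

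$$F(v)\ge F_0+\ell^q/M-2\eta.$$

For $w\le1/K$ we have $\ell^q/M\ge2^{-d}w^{d+1/2}/M>4\eta$, so $F(v)>F(x)$. Thus $x$ is unchanged in part (iii), and both endpoints finish within $\ell$ of it. The new length is at most $w^{1+1/(2d)}$. Finally, $(1+1/(2d))^{2d}\ge2$. ∎

**Lemma 4.** *Suppose that the selection rule is applied with $\tau\le1/K$, and that no coefficient lies in $[\tau^{2d+2},2\tau]$. Call the coefficients below this interval small and those above it large. Then $|g[v_0,\dots,v_j]|>\tau$ exactly when $|c_j(g)|$ is large. If $d\ge q$, the rule returns a target of order at least $\lambda^*$.*

**Proof.** By Lemma 1 and the mean value theorem for divided differences,

$$|g[v_0,\dots,v_j]-c_j(g)|\le K\tau^2\le\tau/2.$$

This proves the first assertion.

Every target with $\nu\le q$ has order at least $\lambda^*$. Suppose there is no such target. Then every test pair has the following property:

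$$\text{if }|c_\kappa(g)|\text{ is small, then }|c_\kappa(g)|,\dots,|c_q(g)|\text{ are all small.}\tag{3.6}$$

Choose pieces $\psi_\pm$ agreeing with $F$ at $\alpha^*$ and having derivatives $F'_\pm(\alpha^*)$ there. Since $c_0(\psi_+-\psi_-)=0$, property (3.6) shows that $|c_1(\psi_+-\psi_-)|$ is small. Lemma 1 gives

$$0\le c_1(\psi_+)\le c_1(\psi_+-\psi_-).$$

By (3.6) again, $|c_1(\psi_+)|,\dots,|c_q(\psi_+)|$ are small.

Let $I\subset[0,1]$ be a closed interval of length $\ell=\tau^2$ containing $\alpha^*$, and let $\psi$ be any piece agreeing with $F$ somewhere in $I$. Both functions are Lipschitz, so $|c_0(\psi-\psi_+)|\le K\ell<2\tau$. This coefficient is therefore small, and (3.6) applies to $\psi-\psi_+$.

It follows that the Taylor coefficients of $\psi-F(\alpha^*)$ of orders $0,\dots,q$ have modulus at most $2\ell^{d+1}\le2\ell^{q+1}$. Taylor's theorem gives $|F-F(\alpha^*)|\le K\ell^{q+1}$ on $I$. For $\tau\le1/K$, this contradicts (2.2). ∎

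**Lemma 5.** *Consider step $k\ge0$ of a run with $\delta\le1/K$. Suppose that $|y_j-\alpha^*|\le\delta\varepsilon_j$ for all $j\le k$, and that*

$$|c_\nu(g)|\ge\delta,\qquad |c_j(g)|\le\varepsilon_k^{2d+2}\quad(\kappa\le j<\nu).$$

*Then the conditions of tests (i) and (iii) hold, and every minimizer $y$ of $|D_yp|$ on $W_k$ satisfies $|y-\alpha^*|\le\delta\varepsilon_{k+1}$.*

**Proof.** *The bracket.* Two of the indices $k-3,\dots,k$ are even. For these, the points $y_j+\varepsilon_j$ lie in $(\alpha^*,\alpha^*+(1+\delta)\varepsilon_{k-3}]$. If one of them exceeds 1, it exceeds $b$. Otherwise both have been evaluated, and at most one lies in $(a,b)$. In either case $b\le\alpha^*+(1+\delta)\varepsilon_{k-3}$. The odd indices give the corresponding bound on $a$, and test (i) follows.

*The operator.* Fix $y\in W_k$ and write $\varepsilon=\varepsilon_k$, $e=y-\alpha^*$ and $c=c_\nu(g)$. Then $|e|\le3\delta\varepsilon$. Put $z_i=1/(\xi_i-y)$ and $\sigma_j=\omega(y)T_j(1/\omega)(y)$, so that

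$$\sum_{j\ge0}\sigma_j\zeta^j=(1-z_1\zeta)^{-s}\prod_{i>s}(1-z_i\zeta)^{-1}.$$

By (3.3), (3.4) and $\lambda^k\ge1+k/4$, we have

$$\sum_{i>s}|z_i|\le3(k+d+1)\delta^{\lambda^k/5}|z_1|\le|z_1|/3$$

for $\delta\le1/K$, uniformly in $k$. Thus the coefficient of $\zeta^j$ in the product over $i>s$ has modulus at most $(|z_1|/3)^j$. In the first factor it is $z_1^j$ for $s=1$ and $(j+1)z_1^j$ for $s=2$. Since $\sum_{j\ge1}3^{-j}=1/2$,

$$\tfrac12|z_1|^j\le|\sigma_j|\le(3|z_1|)^j.$$

This proves that test (iii) holds and that $|\beta|\le K/\varepsilon$. Leibniz's rule gives

$$D_y\varphi=\sum_{i=\kappa}^{\nu-1}\gamma_iT_i\varphi(y),\qquad \gamma_{\nu-1}=1,\qquad|\gamma_i|\le K\varepsilon^{i+1-\nu}.\tag{3.7}$$

Here $\gamma_i=\sigma_{\nu-1-i}-\beta\sigma_{\nu-2-i}$, with $\sigma_{-1}=0$. For $\kappa=1$, the term $i=0$ vanishes by the choice of $\beta$.

*The operator applied to $g$.* For $\kappa\le i<\nu$, Taylor's theorem gives

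$$\Big|T_ig(y)-\binom\nu i c\,e^{\nu-i}\Big|\le K\big(\varepsilon^{2d+2}+|e|^{\nu+1-i}\big).$$

Substitute this in (3.7). The main term with $i=\nu-1$ is $\nu ce$. The other main terms total at most $K\delta|ce|$, because $|e|\le3\delta\varepsilon$. The remainders total at most $K(\varepsilon^3+e^2)$. Now $|e|\le3\delta|c|$, and $\lambda\le3$ gives $\varepsilon^3\le\delta^6\varepsilon_{k+1}$. Hence

$$|D_yg-\nu ce|\le K\delta|ce|+K\delta^3\varepsilon_{k+1}.\tag{3.8}$$

*The interpolation error.* Write $g-p=\omega R$. Then $T_jR(y)=g[\xi_1,\dots,\xi_N,y,\dots,y]$, with $j+1$ copies of $y$. Since $N+\nu-1-\kappa\le r$,

$$|T_{\nu-1-\kappa}R(y)|\le KB^N.$$

For $\kappa=1$ we also need $T_{\nu-1}R(y)$. It is the difference of two divided differences of order $N+\nu-2$, divided by $y-\xi_1$, so its modulus is at most $KB^N/\varepsilon$. With $N'=N-\kappa$, we obtain from (3.2) and (3.4)

$$|D_y(g-p)|\le KB^N|\omega(y)|\varepsilon^{-\kappa}\le K(2B)^{N'}\prod_{i=1}^{N'}\varepsilon_{k+1-\lceil(i+\kappa)/s\rceil}.$$

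For finite $r$, we have $N'=r-\nu+1\ge2$, and by (2.3) the product equals $\delta^{3N'-3}\varepsilon_{k+1}$.

For $r=\infty$, we have $N'\ge3$ and $\lambda\ge(1+\sqrt5)/2$. Truncating the series (2.3) lowers the exponent of $\delta$ by $s\lambda^{-d-2}/(1-1/\lambda)<1$. The product is then at most $\delta^{3N'-4}\varepsilon_{k+1}$.

In both cases the product is at most $\delta^{2+N'/2}\varepsilon_{k+1}$. We may assume $2B\delta^{1/2}\le1$, and so

$$|D_y(g-p)|\le K(2B\delta^{1/2})^{N'}\delta^2\varepsilon_{k+1}\le K\delta^3\varepsilon_{k+1}.\tag{3.9}$$

*The new center.* By (3.8) and (3.9), throughout $W_k$,

$$|D_yp-\nu ce|\le\tfrac12|ce|+K\delta^3\varepsilon_{k+1}.$$

Since $\alpha^*\in W_k$, the minimum of $|D_yp|$ is at most $K\delta^3\varepsilon_{k+1}$. At a minimizer we therefore have $|ce|\le K\delta^3\varepsilon_{k+1}$. Hence $|e|\le K\delta^2\varepsilon_{k+1}\le\delta\varepsilon_{k+1}$. ∎

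**Lemma 6.** *If $d\ge q$, $\delta\le1/K$ and the run ends at step $k$, then some coefficient lies in $[\varepsilon_k^{2d+2},\delta]$.*

**Proof.** Suppose not. Every threshold up to step $k$, including the initial one, satisfies $\varepsilon_k\le\tau\le\delta^{3/2}\le\delta/2$. Lemma 4 therefore applies to all these selections, with the same division into small and large coefficients. So a target is found, and test (ii) cannot fail.

The target satisfies the coefficient hypotheses of Lemma 5 at steps $0,\dots,k$. For $j\le0$ we have $|y_j-\alpha^*|\le\delta^5\le\delta\varepsilon_j$. By Lemma 5 and induction, $|y_j-\alpha^*|\le\delta\varepsilon_j$ for all $j\le k$. Thus tests (i) and (iii) also hold at step $k$, which is a contradiction. ∎

**Lemma 7.** *The number of cycles is bounded in terms of $\Phi,r,q$ and $M$.*

**Proof.** Each cycle halves the bracket at least four times, whereas $d_t=O(\sqrt t)$. Hence Lemmas 3 and 6 apply in all cycles $t\ge t_0$, where $t_0$ depends only on the class. Put $L_t=\log(1/w_t)$. By Lemma 3, $L_{t+1}\ge2L_t$ for $t\ge t_0$.

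Suppose that the runs of cycles $t_0,\dots,T$ all end, and let run $t$ end at step $k$. Then $w_{t+1}\le\varepsilon_{k-4}$. For $k\ge1$ this follows from test (i) at step $k-1$ and the subsequent halvings. For $k=0$ it follows from $w_t=\delta^5$.

Since $\lambda\le3$, we have $\varepsilon_k\ge\varepsilon_{k-4}^{81}\ge w_{t+1}^{81}$. Lemma 6 therefore supplies a coefficient $c>0$ with

$$L_t/5\le\log(1/c)\le162(d_T+1)L_{t+1}.$$

If the same coefficient serves cycles $t<t'$, then $2^{t'-t-1}\le L_{t'}/L_{t+1}\le810(d_T+1)$. All the coefficients concerned are taken at the one point $\alpha^*$, so they are among those of cycle $T$. Consequently

$$T-t_0+1\le P(d_T+1)\big(2+\log_2(810(d_T+1))\big).$$

The right side is $O(\sqrt T\log T)$, which bounds $T$. ∎

**Proof of Theorem 2.** Lemma 2 shows that $\alpha^*$ is a strict local minimum. In the rest of the proof, "bounded" means bounded in terms of $\Phi,r,q,M$. By Lemma 7 there is a bounded number $T$ of cycles, so their degrees are bounded too.

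We first show that a run of order $\lambda<\lambda^*$ has bounded length. In such a run $d\ge q$, since otherwise $r=\infty$ and $q\ge3$, and then every order is at least $\lambda^*$. Suppose test (ii) is passed at step $k$, with threshold $\tau_k$. By Lemma 4, either $\tau_k>1/K$ or some coefficient lies in $[\tau_k^{2d+2},\tau_k^{1/2}]$. But

$$\log(1/\tau_k)=\tfrac12(3+\lambda^{k-d-3})\log(1/\delta),\qquad\lambda>5/4,\quad\delta\le1/32.$$

So the first alternative holds for a bounded number of $k$, and so does the second for each coefficient. This proves the claim.

Now stop after $n$ evaluations. If run $t$ has order at least $\lambda^*$, let $k_t$ be the number of its steps with $k\ge1$ evaluated so far. Otherwise put $k_t=0$. All other evaluations are bounded in number, so $\sum_tk_t\ge n-n_1$ with $n_1$ bounded.

When $k_t\ge1$, test (i) was passed at step $k_t-1$, giving $b-a\le4\varepsilon_{k_t-4}\le\delta^{\lambda^{k_t-4}}$. Since $\lambda^*\le\lambda\le3$, it follows that

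$$\log\frac1{b-a}\ge\frac{(\lambda^*)^{k_t}}{405}\,L_t.$$

This also holds trivially when $k_t=0$. The bracket never grows, and $L_1\ge1$. Combining these inequalities over the runs begun so far gives, for $n>n_1$,

$$\log\frac1{b-a}\ge405^{-T}(\lambda^*)^{n-n_1}.$$

The factor $405^{-T}$ can be absorbed into $n_0$. ∎

**Proof of Theorem 1.** The first assertion is in Lemma 1. Under the further hypotheses, Lemma 2 shows that (2.1) and (2.2) hold on a neighborhood of $\alpha^*$ for some $M$. If there were infinitely many cycles, all points used in the late cycles would lie in that neighborhood. The proof of Lemma 7 would then apply, with $t_0$ depending on the problem, and give a contradiction.

Hence there is a final, infinite run. By test (i), the bracket lengths and the points converge with order at least the order $\lambda$ of its target.

In this run the thresholds tend to zero, while the list of coefficients is fixed and finite. So Lemma 4 applies at all late steps. It gives $\lambda\ge\lambda^*$ if $d\ge q$, and this inequality is automatic if $d<q$.

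If $\alpha^*$ is a discontinuity, take $g=\psi_+-\psi_-$, with $\psi_\pm$ as in the proof of Lemma 4. Then $c_0(g)=0$ and $c_1(g)\ne0$, so $(g,0,1)$ is a target at all late steps. Test (ii) now forces $\lambda\ge\lambda_0(r)$.

Finally, let the components be analytic near $\alpha^*$. On each side of $\alpha^*$, the function $F$ locally coincides with a single analytic piece. If $\alpha^*$ is never evaluated, Lemma 1 shows that this piece exceeds $F(\alpha^*)$ at points arbitrarily close to $\alpha^*$ on that side. Its first nonconstant Taylor term then gives (3.5) for some $q$. ∎

## 4. Limits on the Rate of Convergence.

Brent, Winograd and Wolfe [11] proved that a locally convergent root-finding scheme with our information has order at most $s+1$. To assess Theorem 2 we need a bound accurate to a constant number of evaluations, for smooth minima as well as zeros. We use the classical adversary device of adding functions that vanish at the points already evaluated.

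**Theorem 3.** *Let $F$ have the form $F_S$ or $F_M$ with $m\ge2$. Let $\kappa\in\{0,1\}$ and $\lambda=\lambda_\kappa(\infty)$. Consider any deterministic method that uses its first $n$ evaluations to choose an estimate $x_n$ and the next point $u_{n+1}\in[0,1]$. There is a problem in $\mathcal C(\infty,1+\kappa,16)$, with initial bracket points $0,\frac12,1$ and a unique local minimum $\alpha^*$, such that*

$$|x_n-\alpha^*|\ge\exp(-C\lambda^n)\quad\text{for all } n.$$

*The constant $C$ is absolute. For $\kappa=0$, the minimum is a discontinuity.*

**Proof.** Take the components $f,-f,0,\dots,0$, so that $F=|f|$ in both cases. Put $\varphi_0=\alpha-\frac12$ if $\kappa=0$, and $\varphi_0=1+\frac12(\alpha-\frac12)^2$ if $\kappa=1$. Let $\|\cdot\|$ be the supremum norm on the complex disc of radius 2 about the origin.

Suppose $f$ is analytic in this disc, real on the real axis, and $\|f-\varphi_0\|\le1/32$. Cauchy's estimates give $\frac12\le f^{(\kappa+1)}\le2$ on $[0,1]$, and $f^{(\kappa)}$ has exactly one zero there. This zero is the unique local minimum of $F$. The same estimates give the stated bracket and class membership.

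*Construction.* We build polynomials $\varphi_n$ and nested closed intervals $J_n$, starting from $J_0=[0,1]$, such that the zero $z_n$ of $\varphi_n^{(\kappa)}$ lies in $J_n$. Let $u_1,\dots,u_n$ be the points the method chooses for $\varphi_n$. The data at these points determine $x_n$ and $u_{n+1}$. Put

$$\pi_n=\prod_{j\le n}(\alpha-u_j),\qquad\omega_n=\pi_n^s,\qquad U_n=\max\big(|\omega_n(z_n)|,\ \kappa|\omega_n'(z_n)|\big).$$

One of $\omega_n$ and $(\alpha-z_n)\omega_n$, call it $\chi_n$, satisfies $|\chi_n^{(\kappa)}(z_n)|=U_n$. Also $\|\chi_n\|\le3^{2n+1}$.

Let $\theta_n=2^{-n-6}3^{-2n-1}$. Perturbations $\theta\chi_n$ with $|\theta|\le\theta_n$ preserve the first $n$ evaluations, and their norms, summed over $n$, total at most $1/32$. For $\theta=\pm\theta_n$, the zero of $(\varphi_n+\theta\chi_n)^{(\kappa)}$ moves at least $\theta_nU_n/2$, in opposite directions. By continuity it can be placed anywhere within that distance of $z_n$.

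Take a subinterval of $J_n$ containing $z_n$, of length $\min(|J_n|,\theta_nU_n/2)$, and divide it into $2n+3$ equal parts. The interior of some part contains neither $x_n$ nor a zero of $\pi_{n+1}\pi'_{n+1}$. Let $J_{n+1}$ be the middle third of that part, and choose $\varphi_{n+1}=\varphi_n+\theta\chi_n$ with $z_{n+1}\in J_{n+1}$.

The method makes the same choices for $f=\lim\varphi_n$. The minimum $\alpha^*$ of the resulting problem lies in every $J_n$, so $|x_n-\alpha^*|\ge|J_{n+1}|$.

*Estimates.* Put

$$E_n=\log(1/|J_n|),\quad e_n=|u_n-\alpha^*|,\quad l_n=\log(1/e_n),\quad S_n=s\sum_{j\le n}l_j.$$

Then $0\le l_n\le E_n$ and $|\omega_n(\alpha^*)|=e^{-S_n}$. For $n\ge1$, the zeros of $\pi_n\pi_n'$ are real and at distance at least $|J_n|$ from $J_n$. Hence $|\omega_n|$ and $|\omega_n'|$ vary on $J_n$ by factors of at most $4^n$. By construction,

$$E_{n+1}\le\max\big(E_n,\log(1/U_n)\big)+O(n+1).\tag{4.1}$$

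Since $\log(1/U_n)\le S_n+O(n)$ and $S_n$ is nondecreasing, induction gives

$$E_{n+1}\le S_n+O((n+1)^2).\tag{4.2}$$

Thus $S_{n+1}\le(s+1)S_n+O((n+1)^2)$, and $E_{n+1}=O((s+1)^n)$. This settles $\kappa=0$.

For $\kappa=1$ and $n\ge1$, we claim that

$$|\pi_n'(\alpha^*)/\pi_n(\alpha^*)|\ge|J_n|/(2e_n^2).\tag{4.3}$$

If $u_1,\dots,u_n$ are all on one side of $\alpha^*$, the left side is at least $1/e_n$, and $e_n\ge|J_n|$. Otherwise, let $z$ be a zero of $\pi_n'$ strictly between the two points $u_j$ adjacent to $\alpha^*$, and put $\Delta=|z-\alpha^*|\ge|J_n|$. Subtracting $\pi_n'(z)/\pi_n(z)=0$ gives

$$\Big|\frac{\pi_n'(\alpha^*)}{\pi_n(\alpha^*)}\Big|=\Delta\sum_{j\le n}\frac1{(\alpha^*-u_j)(z-u_j)}\ge\frac\Delta{e_n(e_n+\Delta)}\ge\frac{|J_n|}{2e_n^2},$$

because every term of the sum is positive. This proves (4.3).

It follows that $\log(1/U_n)\le S_{n-1}+(s-2)l_n+E_n+O(n)$. By (4.2) we also have $(2-s)l_n\le S_{n-1}+O(n^2)$. Both alternatives in (4.1) therefore give

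$$E_{n+1}\le S_{n-1}+(s-2)l_n+E_n+O(n^2).$$

Put $V_n=S_n+(\lambda-1)E_{n+1}$. Using $\lambda^2=s\lambda+1$ and $l_n\le E_n$, we obtain

$$V_n\le\lambda S_{n-1}+(\lambda-1)^2l_n+(\lambda-1)E_n+O(n^2)\le\lambda V_{n-1}+O(n^2).$$

Hence $E_{n+1}=O(\lambda^n)$. ∎

The classes $\mathcal C(\infty,q,M)$ increase with $q$ and $M$. For $F_S$ and $F_M$ with $m\ge2$, any $q$ and any $M\ge16$, Theorems 2 and 3 therefore determine the deterministic worst-case cost of locating a local minimum within $\epsilon$ from a given bracket. It is

$$\frac{\log\log(1/\epsilon)}{\log\lambda^*}+O(1)\qquad(\epsilon\to0)$$

evaluations, with $\lambda^*=s+1$ for $q=1$ and $\lambda^*=\frac12(s+\sqrt{s^2+4})$ for every $q\ge2$.

## 5. Concluding Remarks.

Within a fixed analytic class, multiple ties, tangencies, flat minima and all nearby configurations cost only a bounded number of evaluations more than the worst smooth, strongly convex problem.

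The procedure is a theoretical one. It assumes exact arithmetic, its additive constant is large, and we have not tested it numerically. Only evaluations are counted; the selection rule examines all pairs of pieces, and $F_S$ has $2^m$ pieces. For finite $r$, we do not claim that the orders are optimal.
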